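\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\mkvc{\textsc{max $k$-vertex cover}}
\def\sol{\mathrm{sol}}
\def\opt{\mathrm{opt}}
\def\SOL{\mathrm{SOL}}

\title{Ratio 8/9 by a purely combinatorial algorithm for bipartite maximum $k$-vertex cover: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bonnet, Escoffier, Paschos and Stamoulis stated, on the basis of a numerical optimization in 48 variables, that \mkvc{} in bipartite graphs has a purely combinatorial $0.821$-approximation algorithm. We give a short, computer-free proof of this statement, with ratio~$8/9$. The algorithm is not theirs: it implements a scheme of Badanidiyuru, Dobzinski and Oren with $O(\log n)$ minimum cuts and two sorts. We also show that the original algorithm, with the parameters reported in its arXiv version, has ratio below~$0.77$.
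\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc{} consists of a graph with $n$ vertices and $m$ edges and of an integer $k \leqslant n$. A set of vertices \emph{covers} the edges that have an endpoint in it, and one asks for $k$ vertices covering as many edges as possible. The problem is \textbf{NP}-hard already in bipartite graphs~\cite{AS1,CMPS}.

The greedy algorithm has ratio $1-1/e$~\cite{HP}. In general graphs, linear programming gives~$3/4$~\cite{AgS} and semidefinite programming gives~$0.92$~\cite{Man}. In bipartite graphs, linear programming gives~$4/5$~\cite{AS2} and~$8/9$~\cite{CMPS}; the latter value is the integrality gap of the natural relaxation.

Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} asked how close a purely combinatorial algorithm can come to these bounds in bipartite graphs. Their main result is that ratio~$0.821$ is attainable. They build six solutions and estimate the worst case of the best one with a non-linear solver which, as they point out, does not certify a global minimum. The journal version~\cite{BEPSj} presents the computation as strong evidence and proves ratio $34/47 \approx 0.72$; ratio~$0.7$ is proved in~\cite{Pas}. An approximation schema is announced in the preprint~\cite{PasPTAS}; we have not been able to verify its argument and do not use it.

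\medskip
\noindent
\textbf{Our Contribution.} We prove the following theorem (the cases $k=0$ and $k=n$ are trivial).

\begin{theorem}\label{main}
Given a bipartite graph on $n$ vertices and $1 \leqslant k < n$, \mkvc{} can be approximated within ratio $8/9 > 0.821$ by a deterministic, polynomial-time, purely combinatorial algorithm. Apart from counting edges, the algorithm performs at most $\lceil \log_2 (9kn) \rceil$ minimum cut computations and two sorts.
\end{theorem}

Here ``purely combinatorial'' has its usual meaning: no linear or semidefinite programming solver is called, and the cuts are found by augmenting paths. That classical routine is the only result we use without proof. The algorithm of~\cite{BEPS} needs no cuts, but Section~\ref{six} shows that, with the parameters given there, it does not achieve~$0.821$. So what we prove is the existence statement of~\cite{BEPS}, and some change to the algorithm is unavoidable.

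The closest earlier work is that of Badanidiyuru, Dobzinski and Oren~\cite{BDO}. They obtain ratio~$8/9$ for maximizing a monotone submodular function under a cardinality constraint, given an oracle that returns a most profitable set at given prices. The use of two sets found at neighboring prices, the two solutions built from them and the bound of Lemma~\ref{complete} are theirs. Bisection on a price is standard~\cite{JV,KPS} and is applied to partial vertex cover in bipartite graphs in~\cite{CS}. The cut construction that replaces the oracle is classical, see~\cite{PR}. We have not found these ingredients combined in the literature on \mkvc{}.

Besides combining them, we shorten the analysis. In~\cite{BDO}, the two sets form a solution of a linear program of exponential size. They are obtained by the ellipsoid method, or by raising the price continuously and passing to a limit; discrete price steps are noted there to cause a loss in the ratio. The constant then comes from maximizing a rational function of three cardinalities. Below there is no fractional solution, no limit and no such maximization. The two cardinalities cancel out of a weighted sum of two inequalities, the constant comes from completing a square, and a finite grid of prices loses nothing.

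\section{Preliminaries}\label{prelim}

The algorithm has three steps: \\
\textbf{1.}~replace the bound~$k$ by a price to be paid for each vertex; \\
\textbf{2.}~find two close prices such that it is best to buy more than~$k$ vertices at the lower one, and at most~$k$ at the higher one; \\
\textbf{3.}~either cut the large set down to~$k$ vertices, or use it to fill up the small one.

Let $B=(V_1,V_2,E)$ be the input graph and $V = V_1 \cup V_2$. We write $\delta(K)$ for the number of edges covered by $K \subseteq V$, and $\opt(B)$ for the maximum of~$\delta(K)$ over the sets of~$k$ vertices. A set is \emph{best at price $p \geqslant 0$} if it maximizes $\delta(K) - p|K|$ over all $K \subseteq V$, whatever their size. Thus $V$ is best at price~$0$ and, all degrees being less than~$n$, the empty set is best at price~$n$.

\section{Two easy facts}\label{easy}

\subsection{Computing a best set}

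\begin{lemma}\label{cut}
A best set at price~$p$ can be found by one minimum cut computation in a network with $n+2$ nodes, $n+m$ arcs and capacities in $\{1,p\}$.
\end{lemma}

\begin{proof}
Direct the edges of~$B$ from~$V_1$ to~$V_2$ and give them capacity~$1$. Add arcs of capacity~$p$ from a source to each vertex of~$V_1$, and from each vertex of~$V_2$ to a sink. With $K \subseteq V$ associate the cut that puts $(V_1 \setminus K) \cup (V_2 \cap K)$ on the side of the source. Every cut arises in this way. It is crossed forwards by one arc of capacity~$p$ for each vertex of~$K$, and by the edges that~$K$ does not cover. Its capacity is therefore $m - (\delta(K) - p|K|)$. \qed
\end{proof}

\subsection{Completing a set}

Let $S, L \subseteq V$ with $|S| \leqslant k < |L|$. Charge each edge covered by~$L$ but not by~$S$ to one of its endpoints in $L \setminus S$. The \emph{completion of~$S$ from~$L$} consists of~$S$ and the $k-|S|$ most charged vertices of $L \setminus S$. It has exactly~$k$ vertices and is computed by one sort.

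\begin{lemma}\label{complete}
The completion of~$S$ from~$L$ covers at least $\delta(S) + \frac{k-|S|}{|L|}(\delta(L) - \delta(S))$ edges.
\end{lemma}

\begin{proof}
At least $\delta(L)-\delta(S)$ edges are charged, to at most~$|L|$ vertices. The $k-|S|$ most charged vertices receive at least a fraction $(k-|S|)/|L|$ of these edges. \qed
\end{proof}

\section{An 8/9-approximation in bipartite graphs}\label{approx}

Set $\varepsilon = 1/(9k)$. The algorithm performs a bisection on the prices $0, \varepsilon, 2\varepsilon, \ldots, n$. It maintains a set~$L$ with $|L|>k$ that is best at the lower end of the current interval, and a set~$A$ with $|A| \leqslant k$ that is best at the upper end. Initially $L=V$ and $A=\emptyset$. Each step computes a best set at a middle price of the grid by Lemma~\ref{cut}. According to its size, this set replaces~$L$ or~$A$, and its price becomes the corresponding end. When the two ends are consecutive prices~$p$ and $p+\varepsilon$, the algorithm returns the better of: \\
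$\mathbf{SOL_1(B)}$, the completion of~$\emptyset$ from~$L$; \\
$\mathbf{SOL_2(B)}$, the completion of~$A$ from~$L$.

There are at most $\lceil \log_2(9kn) \rceil$ steps. After multiplication by~$9k$, the capacities are integers and the maximum flow is at most~$9km$. So the Ford--Fulkerson method~\cite{FF} finds each cut with at most~$9km$ augmenting paths, and the running time is polynomial.

Denote by $\sol_1(B)$ and $\sol_2(B)$ the values of the two solutions and by $\sol(B)$ the larger one. Put
$$
a = |A|, \qquad \ell = |L|, \qquad t = k/\ell, \qquad w = pk, \qquad c = \delta(A) - pa.
$$
We have $c \geqslant \delta(A) - (p+\varepsilon)a$, and~$A$ is best at price $p+\varepsilon$. Comparing~$A$ with the empty set and with an optimal solution, we get:
\begin{equation}\label{small}
c \geqslant 0 \qquad \text{and} \qquad w + c \geqslant \opt(B) - \tfrac{1}{9}.
\end{equation}
Since~$L$ is best at price~$p$, comparing it with~$A$ gives:
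\begin{equation}\label{large}
\delta(L) \geqslant c + p\ell.
\end{equation}

\subsection{Solution $\mathbf{SOL_1(B)}$}

By Lemma~\ref{complete} and~(\ref{large}):
\begin{equation}\label{s1}
\sol_1(B) \geqslant \frac{k}{\ell}\,(c + p\ell) = w + tc.
\end{equation}

\subsection{Solution $\mathbf{SOL_2(B)}$}

By~(\ref{large}), $\delta(L) - \delta(A) \geqslant p(\ell - a)$. Lemma~\ref{complete} and $a(k-a) \leqslant k^2/4$ then give:
\begin{align}
\sol_2(B) &\geqslant c + pa + \frac{k-a}{\ell}\,p(\ell-a) \nonumber \\
&= w + c - \frac{pa(k-a)}{\ell} \;\geqslant\; w + c - \frac{tw}{4}. \label{s2}
\end{align}

\subsection{The resulting ratio}

Multiply~(\ref{s1}) by $w \geqslant 0$ and~(\ref{s2}) by $4c \geqslant 0$, and add. The terms in~$t$ cancel:
$$
(w+4c)\,\sol(B) \geqslant (w+2c)^2 = \tfrac{8}{9}(w+4c)(w+c) + \tfrac{1}{9}(w-2c)^2.
$$
Hence $\sol(B) \geqslant \frac{8}{9}(w+c)$, which also holds trivially if $w=c=0$. By~(\ref{small}),
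$$
9\,\sol(B) \geqslant 8\,\opt(B) - \tfrac{8}{9}.
$$
As $\sol(B)$ and $\opt(B)$ are integers, $9\,\sol(B) \geqslant 8\,\opt(B)$. This proves Theorem~\ref{main}. \qed

\section{On the approximation ratio of the six-solution algorithm}\label{six}

This section is not needed for Theorem~\ref{main}. It explains why we did not keep the algorithm of~\cite[Section~4]{BEPS}.

That algorithm orders each color class by non-increasing degree and tries all values of four cardinalities. It has two parameters~$\pi$ and~$\lambda$, and ratio~$0.821$ is reported for $\pi=\lambda=10^{-5}$. With these parameters, and whatever the cardinalities tried, each of its six solutions meets one of the two color classes in:
\begin{enumerate}
\item[(i)] an initial segment of the degree order (the first four solutions), or
\item[(ii)] at most $2\cdot 10^{-5}k+2$ vertices, namely a $10^{-5}$ fraction, rounded either way, of each of two sets of size at most~$k$ (the last two solutions).
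\end{enumerate}

\begin{proposition}
There are arbitrarily large instances $B=(V_1,V_2,E)$, $k$ in which every set of~$k$ vertices of type~(i) or~(ii) covers fewer than $0.77\,\opt(B)$ edges.
\end{proposition}

\begin{proof}
For $N \geqslant 10^4$, take the disjoint union of two copies of $K_{101,N}$ and of $2N$ stars with~$100$ leaves each. Put in each color class the small side of one biclique, the large side of the other, $N$ star centers, and the leaves of the other~$N$ stars. Let $k = 2N+202 \leqslant 2.03N$. The two small sides and the centers cover all edges, so $\opt(B) = 402N$.

In each class, the $N$ vertices of degree~$101$ precede the centers. If the initial segment of a set of type~(i) contains no center, the set has at most~$N$ centers. Otherwise it contains those~$N$ vertices, and so has at most $k-N \leqslant 1.03N$ centers. A set of type~(ii) has at most $N + 2\cdot 10^{-5}k+2 \leqslant 1.03N$ centers. In all cases the set covers at most $202N$ biclique edges, $103N$ star edges through centers and~$k$ star edges through leaves. The total is less than $308N < 0.77 \cdot 402N$. \qed
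\end{proof}

\noindent
\textit{Remark.} This bound concerns the algorithm and the parameters of the arXiv version of~\cite{BEPS}. We make no claim about other choices of~$\pi$ and~$\lambda$, or about variants of that algorithm.

\end{document}
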